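# Momentum Gradient Descent at the Edge of Stability: A Sharp Threshold for Loss Spikes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study gradient descent with heavy-ball momentum (HB) at the edge of stability, where the top Hessian eigenvalue equals $2(1+\beta)/h$. For small steps, memory is known to act as a mild modification of the loss. We show that at the edge the same correction decides whether training settles at all. The loss is an analytic valley, in any dimension, whose floor has a slope of size $\varepsilon$. To each nondegenerate point of the edge where the descent comes to rest, we attach an explicit number $\chi$. If $(1+\beta)^2/(1-\beta)^2<\chi$, then HB has an attracting oscillation with excess loss $O(\varepsilon)$. If the inequality is reversed, almost every nearby trajectory develops a loss spike whose height does not depend on $\varepsilon$. Globally, in a regular compact valley with enough momentum, almost every trajectory either converges to a minimizer strictly below the edge or exceeds a fixed loss level infinitely often. We compute the threshold for scale-invariant losses with weight decay.

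## 1 Introduction

Heavy-ball momentum (HB; Polyak, 1964) minimizes a loss $L$ on $\mathbb R^d$ by the iteration
$$
\mathcal D\theta_n:=\theta_{n+1}-(1+\beta)\theta_n+\beta\theta_{n-1}=-h\nabla L(\theta_n),\qquad \beta\in(0,1). \tag{1.1}
$$
Cattaneo and Shigida (2025), building on Kovachki and Stuart (2021), proved that for small $h$ this is plain gradient descent (GD) on a modified loss, along an attracting invariant manifold. The modification changes neither the critical points nor their types. Their sharp condition for removing memory is $h\|\nabla^2L\|\le(1-\sqrt\beta)^2$, which is about $0.003$ when $\beta=0.9$.

Neural networks are trained far outside this range. In full-batch training the *sharpness*, meaning the top Hessian eigenvalue, typically rises until it reaches the *edge of stability*
$$
\Lambda:=2(1+\beta)/h
$$
(Cohen et al., 2021). For GD, the accepted account of what happens next is self-stabilization: a small oscillation appears and holds the sharpness at the edge (Damian et al., 2023). One might expect momentum only to move the edge and change the speed of the descent.

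This article shows that momentum can destroy self-stabilization, and determines exactly when it does so at a simple top eigenvalue. We compare values of $\beta$ at a fixed edge, so $\Lambda$ is given and $h=2(1+\beta)/\Lambda$. Our three main results are governed by the number
$$
\kappa_\beta:=\Big(\frac{1+\beta}{1-\beta}\Big)^2,
$$
which equals $1$ for GD and $361$ for $\beta=0.9$.

### 1.1 HB is Descent–Ascent

The midpoint and the amplitude of an oscillation are natural variables at the edge (Regis and Chewi, 2026; Marion, 2026). The period-two orbits of GD are the critical points of a two-point functional (Litman, 2026). With momentum, these variables give an exact representation.

**Contribution 1.** Proposition 2.1 writes HB as simultaneous descent–ascent with momentum on a function that does not depend on $\beta$. Hence the period-two orbits are the same for all $\beta$, and raising $\beta$ can only remove their stability.

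Positive momentum is known to be harmful in zero-sum games (Gidel et al., 2019). The representation shows that this also affects ordinary minimization, once the edge is reached.

### 1.2 The Threshold for Spikes

We work with losses $L=L_0+\varepsilon L_1$, where $L_0$ has a manifold of minimizers. This is the regime in which Berthier (2026) gives a perturbative derivation of self-stabilization and of the central flow of Cohen et al. (2025) for GD. Weight decay is the special case $L_1=\|\theta\|^2/2$.

**Contribution 2.** Theorem 3.3 considers a nondegenerate minimizer of $L_1$ on the valley floor under the constraint that the sharpness is at most $\Lambda$. It gives an explicit number $\chi$ with the following property.

- If $\kappa_\beta<\chi$, HB has an attracting period-two orbit on which $L_0=O(\varepsilon)$.
- If $\kappa_\beta>\chi$, almost every trajectory starting near that orbit has a spike with $L_0\ge c$. The sharpness exceeds $\Lambda+c$ before the spike and is below $\Lambda-c$ after it. Here $c>0$ does not depend on $\varepsilon$.

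Several ingredients come from work on GD. An approximately conserved energy of the oscillation appears in Damian et al. (2023) and Lyu et al. (2022). The effect of third and fourth derivatives on period-two orbits is studied by Chen and Bruna (2023), and MacDonald and Vidal (2026) analyze large steps near a manifold of minima.

For momentum, Phunyaphibarn et al. (2023) observed large catapults followed by drops in sharpness and analyzed simplified models. Lu et al. (2026) study acceleration along valleys, and Andreyev et al. (2026) study the mini-batch threshold. We know of no earlier proof, for a general class of losses, of a momentum threshold or of spikes that persist as $\varepsilon\to0$.

### 1.3 Global Consequences

**Contribution 3.** Theorem 4.1 classifies almost all trajectories that remain near a regular valley. Once $\kappa_\beta$ exceeds finitely many values of $\chi$, hovering at the edge is impossible. Corollary 4.2 computes $\chi$ for scale-invariant losses with weight decay, the setting in which Lobacheva et al. (2021) observed recurring destabilization. There the threshold does not depend on the step size.

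### 1.4 Organization

Section 2 gives the exact representation. Section 3 defines $\chi$, states the local theorem and sketches its proof. Section 4 contains the global theorem and the application. The remaining proofs are in the Appendix.

### 1.5 Technical Background and Notation

Let $L_0,L_1$ be real-analytic on an open set $\Omega\subseteq\mathbb R^d$. Let $\Gamma\subset\Omega$ be an analytic submanifold of dimension $k\ge1$ on which $L_0$ and $\nabla L_0$ vanish. For $p\in\Gamma$, assume that $H(p):=\nabla^2L_0(p)$ is positive semidefinite with kernel $T_p\Gamma$. We write $\lambda(p)$ for its top eigenvalue, $P(p)$ for the orthogonal projection onto $T_p\Gamma$, and $\nabla_\Gamma$ for the gradient along $\Gamma$.

A *state* is a pair $(\theta_n,\theta_{n-1})$, and null sets refer to Lebesgue measure on $\mathbb R^{2d}$. The map $T$ that advances the state is a diffeomorphism onto its image; $T_0$ is this map for $\varepsilon=0$. A *cycle* is an orbit of period two, and its *multipliers* are the eigenvalues of $DT^2$ there. Constants may depend on $L_0,L_1,\Lambda,\beta$, but never on $\varepsilon$.

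We use three standard facts.

**Center manifolds** (Hirsch et al., 1977; Nipp and Stoffer, 2013). Take a linear map with spectrum in the closed unit disc. Add a perturbation that is bounded in $C^{N+1}$ and small enough in $C^1$. The resulting map has an invariant graph $\mathcal C$ over the center space, with small slope and with $C^N$ norm bounded in terms of these data. The graph contains every two-sided orbit whose stable component is bounded. Every orbit is shadowed by one in $\mathcal C$: their distance at time $n$ is at most $C\gamma_0^n$ times the initial distance to $\mathcal C$, where $\gamma_0<1$.

**Null sets** (Shub, 1987). Suppose a linear map has an eigenvalue of modulus greater than one. For any map sufficiently $C^1$-close to it on a ball, the points whose forward orbits stay in the ball lie in a Lipschitz graph of positive codimension. For $T$ or $T^2$, the states whose orbits eventually stay in such a ball therefore form a null set.

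**Eigenvalue perturbation.** Let $R$ rotate a plane $E$ by a right angle and vanish on $E^\perp$. Let $\omega\asymp\sqrt\varepsilon$, and let $N$ be a bounded real matrix with diagonal blocks $N_E,N_{E^\perp}$. By first-order perturbation theory, $\omega R+\varepsilon N$ has a pair of eigenvalues with
$$
\operatorname{Re}=\tfrac\varepsilon2\operatorname{tr}N_E+O(\varepsilon^{3/2}),\qquad \operatorname{Im}=\pm\omega+O(\varepsilon). \tag{1.2}
$$
The other eigenvalues are those of $\varepsilon N_{E^\perp}$, up to $o(\varepsilon)$.

## 2 Exact Representation

In this section $L$ is any $C^2$ loss, and $\beta=0$ is allowed. Put
$$
\mathcal A(m,x):=\frac{L(m+x)+L(m-x)}2-\frac\Lambda2\|x\|^2,\qquad \mathcal J:=\begin{pmatrix}I&0\\0&-I\end{pmatrix}\nabla^2\mathcal A .
$$

**Proposition 2.1.** The sequences $m_n\pm(-1)^nx_n$ both solve (1.1) if and only if
$$
\mathcal Dm_n=-h\nabla_m\mathcal A(m_n,x_n),\qquad \mathcal Dx_n=h\nabla_x\mathcal A(m_n,x_n). \tag{2.1}
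$$
In particular, cycles correspond to critical points of $\mathcal A$ with $x\ne0$. The multipliers of a cycle, each listed twice, are the numbers $\mu^2$ with
$$
\mu^2-(1+\beta-h\zeta)\mu+\beta=0,\qquad \zeta\in\operatorname{spec}\mathcal J. \tag{2.2}
$$
They all lie in the open unit disc if and only if
$$
\kappa_\beta(\operatorname{Im}\zeta)^2<\operatorname{Re}\zeta\,(\Lambda-\operatorname{Re}\zeta)\quad\text{for all }\zeta\in\operatorname{spec}\mathcal J. \tag{2.3}
$$

*Proof.* We have $\mathcal D[(-1)^nx_n]=-(-1)^n(\mathcal Dx_n+h\Lambda x_n)$. Adding and subtracting the two copies of (1.1) gives (2.1). Its linearization has the eigenvalues $\mu$ in (2.2). Two steps of it are the direct sum of the derivatives of $T^2$ at the two states of the cycle, and these have the same spectrum.

The map $\mu\mapsto\mu+\beta/\mu$ sends the exterior of the unit disc onto the exterior of the ellipse with semi-axes $1+\beta$ and $1-\beta$. This is the classical stability region of a two-step method (Niethammer and Varga, 1983). The point $1+\beta-h\zeta$ lies inside the ellipse exactly when (2.3) holds. ∎

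Exchanging $m$ and $x$ conjugates $\mathcal J$ to $\Lambda I-\mathcal J$. The substitution $\zeta\mapsto\Lambda-\zeta$ sends $\mu$ to $-\mu$, which accounts for the double listing.

## 3 Loss Spikes

### 3.1 Edge Points and Their Cycles

**Definition 3.1.** A point $p_*\in\Gamma$ is a *regular edge point* if:

1. $\lambda(p_*)=\Lambda$ is a simple eigenvalue, with unit eigenvector $e$, and $g:=\nabla_\Gamma\lambda(p_*)\neq0$;
2. $\nabla_\Gamma L_1(p_*)=-\nu g$ for some $\nu>0$;
3. the Hessian $W$ of $(L_1+\nu\lambda)|_\Gamma$ at $p_*$ is nondegenerate on $g^\perp\cap T_{p_*}\Gamma$.

Let $w_1,\dots,w_{k-1}$ be the eigenvalues of this restriction. We call $p_*$ *minimizing* if they are all positive.

Condition 2 says that descent along the floor would increase the sharpness. With all derivatives taken at $p_*$, and $H^+$ the pseudoinverse, define
$$
q:=\tfrac13\nabla^4L_0[e,e,e,e]-\big\langle\nabla^3L_0[e,e],\,H^+\nabla^3L_0[e,e]\big\rangle, \tag{3.1}
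$$
$$
\chi:=\Lambda\,\frac{W[\hat g,\hat g]-2\nu q}{4\nu\|g\|^2},\qquad \hat g:=\frac g{\|g\|}. \tag{3.2}
$$
Neither number depends on $\beta$.

**Lemma 3.2.** Let $p_*$ be a regular edge point and $\varepsilon$ small. Then HB has a cycle $p_*\pm\sqrt{2\nu\varepsilon}\,e+O(\varepsilon)$, whose multipliers are:

- a conjugate pair with arguments of order $\sqrt\varepsilon$ and squared modulus $1+C_0(\kappa_\beta-\chi)\varepsilon+o(\varepsilon)$, where $C_0>0$;
- the $k-1$ numbers $1-2hw_j\varepsilon/(1-\beta)+o(\varepsilon)$;
- others, which lie in a fixed compact subset of the open unit disc.

*Proof.* At $\varepsilon=0$ the kernel of $\nabla^2\mathcal A(p_*,0)$ is $E_0=T_{p_*}\Gamma\times\mathbb Re$. Give it coordinates $(s,\xi)$, and let $p(s)$ be the point of $\Gamma$ lying over $s$. Solve the critical point equations in the directions $E_0^\perp$ by the implicit function theorem. This leaves an analytic function, even in $\xi$:
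$$
\mathcal B=\varepsilon L_1(p(s))+\tfrac12\ell(s)\xi^2+\tfrac18q(s)\xi^4+O(\varepsilon^2+\varepsilon\xi^2+\xi^6).
$$
Here $\ell(s)$ is the Schur complement of $H(p(s))-\Lambda I$ onto $\mathbb Re$, so $\ell(s)=\lambda(p(s))-\Lambda+O(\|s\|^3)$. At $s=0$, $\varepsilon=0$ the solution is
$$
m=p_*-\tfrac12\xi^2H^+\nabla^3L_0[e,e]+O(\xi^4),\qquad x=\xi e+O(\xi^3),
$$
which gives $q(0)=q$.

Put $\xi^2=2\varepsilon\nu'$. The critical point equations become $\nabla_s(L_1+\nu'\ell)=O(\varepsilon)$ and $\ell=O(\varepsilon)$. Their Jacobian at $(s,\nu')=(0,\nu)$ is invertible by Definition 3.1. So there is a solution with $s=O(\varepsilon)$ and $\nu'=\nu+O(\varepsilon)$, and this is the cycle.

At the cycle, every block of $\mathcal J$ that involves $E_0$ is $O(\sqrt\varepsilon)$, while the $E_0^\perp$ block is uniformly invertible. Hence $\mathcal J$ acts on the invariant subspace of its small eigenvalues as its Schur complement, up to $O(\varepsilon^{3/2})$. The Schur complement of $\nabla^2\mathcal A$ is $\nabla^2\mathcal B$, so this action is
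$$
\begin{pmatrix}\varepsilon W&\xi g\\-\xi g^\top&-2\nu\varepsilon q\end{pmatrix}+O(\varepsilon^{3/2}).
$$
By (1.2), the small eigenvalues are $\varepsilon w_j+o(\varepsilon)$ and a pair with
$$
(\operatorname{Im}\zeta)^2=2\nu\|g\|^2\varepsilon+o(\varepsilon),\qquad \operatorname{Re}\zeta=2\nu\|g\|^2\frac\chi\Lambda\,\varepsilon+o(\varepsilon).
$$
The root of (2.2) near $1$ satisfies
$$
\log\mu=-\frac{h\zeta}{1-\beta}-\frac{(1+\beta)h^2\zeta^2}{2(1-\beta)^3}+O(\zeta^3)=-\frac h{1-\beta}\Big(\zeta+\frac{\kappa_\beta}\Lambda\zeta^2\Big)+O(\zeta^3). \tag{3.3}
$$
This gives the first two groups, with $C_0=8h\nu\|g\|^2/((1-\beta)\Lambda)$. The remaining multipliers are inside the unit disc at $\varepsilon=0$ and vary continuously. ∎

Expansion (3.3) is the beginning of the principal flow of Cattaneo and Shigida (2025). Its second term is the one usually read as implicit regularization. It adds contraction when $\zeta$ is real, but growth when $\zeta$ is nearly imaginary.

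### 3.2 Main Theorem

**Theorem 3.3 (Threshold for spikes).** Let $p_*$ be a regular edge point with $\chi\ne\kappa_\beta$. There are $r,c,\varepsilon_0>0$ such that the following hold for all $\varepsilon\in(0,\varepsilon_0)$.

**(i)** Every trajectory that stays within distance $r$ of $p_*$ converges to the cycle of Lemma 3.2.

**(ii)** If $p_*$ is minimizing and $\kappa_\beta<\chi$, the cycle is attracting. In every other case, the states whose trajectories converge to it form a null set.

**(iii)** Let $p_*$ be minimizing and $\kappa_\beta>\chi$. Take any trajectory whose initial state is within $\varepsilon$ of a state of the cycle and which does not converge to the cycle. Then there are times $n_1<n_2<n_3$ with
$$
L_0(\theta_{n_1})=O(\varepsilon^2),\qquad L_0(\theta_{n_2})\ge c,\qquad L_0(\theta_{n_3})=O(\varepsilon^2).
$$
The sharpness is at least $\Lambda+c$ at $\theta_{n_1}$ and at most $\Lambda-c$ at $\theta_{n_3}$.

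The main point is that $r$ and $c$ do not depend on $\varepsilon$. Linear instability alone would allow the trajectory to settle on another attractor of size $\sqrt\varepsilon$. Part (i) excludes every such attractor.

#### Proof Sketch

The mechanism is visible for $L(x,y)=\frac12yx^2-\varepsilon y$, where $\chi=0$. With $\xi_n=(-1)^nx_n$ and $s_n=y_n-\Lambda$, the iteration is
$$
\mathcal D\xi_n=hs_n\xi_n,\qquad \mathcal Ds_n=h(\varepsilon-\xi_n^2/2).
$$
The right-hand side is orthogonal to the gradient of the convex function $E=\frac12s^2+\frac14\xi^2-\varepsilon\log\xi$. So, while $\xi>0$, the quantity $\mathcal DE_n$ is a sum of two Bregman divergences with weights $1$ and $\beta$, and $E_n-\beta E_{n-1}$ increases. Bailey and Piliouras (2018) use convexity in the same way for zero-sum games.

In a general valley this production of energy competes with damping by the landscape, which $\chi$ measures. We correct $E$ to a function that is strictly monotone on a neighborhood of fixed size. The logarithm forces us to follow the amplitude down to $e^{-c/\varepsilon}$, and this is where analyticity is needed. The full argument is in Appendix A.

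## 4 Global Behavior

### 4.1 Convergence or Spikes

Call $p\in\Gamma$ a *resting point* if there are $a_0\ge0$ and a matrix $\Sigma\succeq0$, not both zero, such that
$$
H(p)\Sigma=\Lambda\Sigma,\qquad a_0\nabla_\Gamma L_1(p)+\tfrac12P(p)\nabla^3L_0(p)[\Sigma]=0. \tag{4.1}
$$
At such a point, an oscillation with covariance $\Sigma$ balances the slope of the floor. A resting point is *regular* in each of the following cases:

- $\lambda(p)<\Lambda$, and $p$ is a nondegenerate critical point of $L_1|_\Gamma$;
- $p$ is a regular edge point;
- $\lambda(p)>\Lambda$.

**Theorem 4.1.** Let $K\subseteq\Gamma$ be compact and contain finitely many resting points, all regular. Suppose $\chi\neq\kappa_\beta$ at each edge point among them. There are $c,\varepsilon_0>0$ with the following property. For $\varepsilon\in(0,\varepsilon_0)$ and almost every initial state whose trajectory stays in $\Omega$, one of these holds:

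**(a)** $\theta_n$ converges to a local minimizer of $L$ with sharpness less than $\Lambda$;

**(b)** $\theta_n$ converges to the cycle of a minimizing edge point with $\chi>\kappa_\beta$;

**(c)** $\operatorname{dist}(\theta_n,K)>c$ for infinitely many $n$.

In particular, (b) is impossible for all $\beta$ sufficiently close to $1$.

Suppose $K=\Gamma$ and $L_0$ has a positive lower bound outside each neighborhood of $\Gamma$. Then (c) says that $\limsup_nL_0(\theta_n)$ exceeds a positive constant independent of $\varepsilon$. The theorem allows repeated eigenvalues away from the resting points. Its proof is in Appendix B.

### 4.2 Normalization and Weight Decay

Normalization layers make a loss invariant under rescaling of the parameters. Let $L_0$ be analytic on $\mathbb R^d\setminus\{0\}$ with $L_0(R\theta)=L_0(\theta)$ for $R>0$, and let $L_1=\|\theta\|^2/2$.

Fix a unit vector $v$ and put $f(s)=L_0(v+s)$ for $s\perp v$. Assume $f$ has a nondegenerate minimum $f(0)=0$ whose top Hessian eigenvalue $\lambda_0$ is simple. Let $q_0$ be the quantity (3.1) computed for $f$ at $0$.

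**Corollary 4.2.** For every step size, the ray through $v$ contains exactly one regular edge point. It is minimizing, and
$$
\chi=\frac12-\frac{q_0}{8\lambda_0}.
$$
Suppose $\kappa_\beta>\chi$, and fix $0<R_-<R_+$. Then there is $c>0$ such that, for all sufficiently small weight decay $\varepsilon>0$, almost every trajectory leaves the set
$$
\big\{\theta:\ R_-\le\|\theta\|\le R_+,\ \ \|\theta/\|\theta\|-v\|\le c\big\}
$$
infinitely often, or leaves it for good.

*Proof.* Take the ray as $\Gamma$. At $Rv$ the nonzero Hessian eigenvalues are those of $\nabla^2f(0)$ divided by $R^2$. The resting points are the finitely many points where one of them equals $\Lambda$. All have $\lambda>\Lambda$, except the one with $\lambda_0/R^2=\Lambda$. There
$$
\|g\|=2\Lambda/R,\qquad \nu=R^2/(2\Lambda),\qquad W=4,\qquad q=q_0/R^4 .
$$
Substitute into (3.2) and apply Theorem 4.1. ∎

For example, let $\mathcal R(\theta)=\theta^\top B\theta/(2\|\theta\|^2)$, where $B\succeq0$ has kernel $\mathbb Rv$ and simple top eigenvalue $\lambda_0$.

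- For $L_0=\mathcal R$ we have $q_0=-4\lambda_0$ and $\chi=1$. Every positive momentum produces spikes.
- For $L_0=\log(1+\mathcal R)$ we have $\chi=1+\lambda_0/8$. If $\lambda_0=64$, the cycle attracts for $\beta<1/2$, and spikes appear for $\beta>1/2$.

## 5 Concluding Remarks

At small step sizes, memory perturbs the loss and leaves its stable states in place. At the edge of stability the same correction feeds energy into the oscillation, at a rate proportional to $\kappa_\beta$. Once this exceeds the damping $\chi$, an arbitrarily gentle slope leads to spikes of fixed height.

The results have four limitations.

- The top eigenvalue must be simple at resting points on the edge. We claim nothing when several eigenvalues rest there together.
- The constants depend on $\beta$, and we do not estimate them as $\beta\to1$.
- The iteration is full-batch and exact. Between spikes the amplitude is exponentially small in $1/\varepsilon$, so noise or rounding may cap the spike height.
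- "Almost every" refers to pairs $(\theta_0,\theta_{-1})$. The slice of zero initial momentum is not treated separately.

## Appendix A. Proof of Theorem 3.3

A function is called *bounded* here if it and the derivatives we use are bounded uniformly in $\varepsilon$. A prime denotes the value at the next step.

### A.1 An Almost Invariant Manifold

The states $(p,p)$ with $p\in\Gamma$ are fixed by $T_0$. Choose analytic coordinates $(p,Z)$ centered at $(p_*,p_*)$ in which this manifold is $\{Z=0\}$ and $DT_0(0)$ is block diagonal. Write $T$ as
$$
p'=p+f(p,Z),\qquad Z'=G(p,Z),
$$
so that $f(p,0)$ and $G(p,0)$ are $O(\varepsilon)$. Let $N(p)=\partial_ZG(p,0)$ at $\varepsilon=0$. The matrix $N(0)$ has the simple eigenvalue $-1$, corresponding to the state vector $(e,-e)$. Its other eigenvalues are inside the unit disc.

The next lemma uses the iteration of Neishtadt (1987). See Baesens (1991) for the resulting delay in period doubling.

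**Lemma A.1.** There is a real-analytic $\sigma(p)=O(\varepsilon)$, defined on a fixed complex ball, whose defect
$$
\delta(p):=G(p,\sigma(p))-\sigma\big(p+f(p,\sigma(p))\big)
$$
satisfies $\|\delta\|\le e^{-c_0/\varepsilon}$ for some $c_0>0$.

*Proof.* Start with $\sigma_0=0$, whose defect $\delta_0$ is $O(\varepsilon)$. Put $\tau_j=(I-N)^{-1}\delta_j$ and $\sigma_{j+1}=\sigma_j+\tau_j$. Write $f_j=f(p,\sigma_j(p))$. As long as $\sigma_j,\sigma_{j+1}=O(\varepsilon)$, we have $f_j,f_{j+1}=O(\varepsilon)$ and
$$
\delta_{j+1}=O(\varepsilon\|\tau_j\|)-[\tau_j(p+f_{j+1})-\tau_j(p)]-[\sigma_j(p+f_{j+1})-\sigma_j(p+f_j)].
$$
Shrink the radius of the ball by $D\varepsilon$ at each step, where $D$ is a large constant. By Cauchy's estimate both brackets are $O(\|\tau_j\|/D)$. Hence
$$
\|\delta_{j+1}\|\le C(\varepsilon+1/D)\|\delta_j\|\le\tfrac12\|\delta_j\|.
$$
This also keeps $\sigma_j=O(\varepsilon)$, with a constant independent of $D$. We can take of order $1/(D\varepsilon)$ steps before the radius is halved. ∎

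Replace $Z$ by $Z-\sigma(p)$, and put $\varrho=e^{-c_0/(50\varepsilon)}$. Let $\psi$ be a smooth bump supported in the unit ball with $\psi(0)=1$. Define $\hat T$ by subtracting $\delta(p)\psi(Z/\varrho)$ from $Z'$. Then:

- $\hat T$ preserves $\{Z=0\}$;
- $\hat T=T$ wherever $\|Z\|\ge\varrho$;
- $\hat T-T_0=O(\varepsilon)$ in $C^{21}$ on a fixed ball.

**Lemma A.2.** For small $r$ and $\varepsilon$, a trajectory that stays within $r$ of $p_*$ has $\|Z_n\|\ge\varrho$ at all times.

*Proof.* We have $\|Z'\|\le C\|Z\|+e^{-c_0/\varepsilon}$. So if $\|Z_n\|<\varrho$, then $\|Z\|\le\varepsilon$ for the next $c_1/\varepsilon$ steps, where $c_1>0$ is independent of $r$.

Put $w=\nabla_\Gamma L_1(p_*)\neq0$. During these steps $\theta$ is within $O(\varepsilon)$ of $\Gamma$. Since $H(p_*)w=0$,
$$
\langle w,\nabla L(\theta)\rangle=\varepsilon\big(\|w\|^2+O(r+\varepsilon)\big)\ge\tfrac12\varepsilon\|w\|^2 .
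$$
The vector $\theta_n-\beta\theta_{n-1}$ changes by $-h\nabla L(\theta_n)$ at each step. It therefore moves by at least $hc_1\|w\|/2$, which is impossible for small $r$. ∎

### A.2 Normal Form

Multiply $\hat T-DT_0(0)$ by a cutoff supported in a small fixed ball. The resulting map still preserves $\{Z=0\}$. Its center manifold $\mathcal C$ is bounded in $C^{20}$, and contains both $\{Z=0\}$ and the cycle. Let $\xi$ be the coordinate along the eigenvector for $-1$. Near the origin, the map on $\mathcal C$ has the form
$$
\xi'=-\xi\,\phi(p,\xi),\qquad p'=p+\varepsilon f_1(p)+\xi f_2(p,\xi),
$$
with bounded coefficients and $\phi(0,0)=1+O(\varepsilon)$.

Write $\phi_0=\phi(p,0)$. Invariance of the tangent spaces of $\mathcal C$ along $\{Z=0\}$ shows that $-\phi_0$ is within $O(\varepsilon)$ of the eigenvalue of $N(p)$ near $-1$. Thus
$$
\phi_0+\beta/\phi_0=1+\beta+h(\lambda(p)-\Lambda)+O(\varepsilon). \tag{A.1}
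$$

We now reduce the terms that break the symmetry $\xi\mapsto-\xi$.

- For odd $j$, the substitution $p\mapsto p+c(p)\xi^j$ changes the coefficient of $\xi^j$ in $p'$ by $-(1+\phi_0^j)c+O(\varepsilon\|c\|_{C^1})$.
- The substitution $\xi\mapsto\xi+c(p)\xi^2$ changes the coefficient of $\xi^2$ in $\xi'$ by $(\phi_0+\phi_0^2)c+O(\varepsilon\|c\|_{C^1})$.

Each substitution therefore gains a factor $\varepsilon$ in the targeted coefficient. Apply the first twice with $j=1$, then the second, then the first with $j=3$. No step affects a coefficient treated earlier, other than its own target.

Put $X=\xi^2$, and from now on let $\Delta$ denote the increment over two steps, on the half-space $\xi>0$. We have obtained
$$
\Delta X/X=A_0(p)+\varepsilon\xi A_1(p)+XA_2(p)+\xi^3A_3(p,\xi),
$$
$$
\Delta p=\varepsilon B_0(p)+\varepsilon^2\xi B_1(p)-XV(p)+\varepsilon\xi^3B_3(p)+\xi^4B_4(p,\xi),
$$
with coefficients bounded in $C^4$.

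The cycle is a fixed point with $X_*=\xi_*^2\asymp\varepsilon$. Move the origin of $p$ to it and put $u=X-X_*$. Since $|\xi-\xi_*|=|u|/(\xi+\xi_*)$, subtracting the values at $\xi_*$ gives
$$
\Delta u=X\big[A(p)+\alpha u+O\big((\|p\|+\xi+\sqrt\varepsilon)|u|\big)\big], \tag{A.2}
$$
$$
\Delta p=\varepsilon F(p)-uV(p)+O(u^2+\varepsilon|u|).
$$
Here $A$, $F$ and $\alpha$ are bounded, $A(0)=0$ and $F(0)=0$.

Let $a=\langle\nabla A(0),V(0)\rangle$. In the variables $(u/\xi_*,p)$, the square of the linearized increment has trace $-2aX_*+O(\varepsilon^{3/2})$. By Lemma 3.2 this trace is negative and of order $\varepsilon$. Hence $a>0$ and $a\asymp1$.

We may therefore choose bounded coordinates $p=(y,z)\in\mathbb R\times\mathbb R^{k-1}$ in which $V=\partial_y$ and $\{A=0\}=\{y=0\}$. Define
$$
Q:=u^2+\varepsilon\|p\|^2 .
$$
Then $A=ay(1+O(\|p\|))$, and for bounded $\gamma,b,\tilde b,M$,
$$
\begin{aligned}
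\Delta y&=-u+\varepsilon(\gamma y+\langle b,z\rangle)+O(Q+\varepsilon|u|),\\
\Delta z&=\varepsilon(\tilde by-Mz)+O(Q+\varepsilon|u|).
\end{aligned}\tag{A.3}
$$

Put $\omega^2=aX_*$ and $\vartheta=\omega^2+\alpha X_*+\varepsilon\gamma$. Apply (1.2) to the linearization in the variables $(u/\omega,y,z)$. The complex pair of multipliers has squared modulus $1+\vartheta+o(\varepsilon)$. The others are the eigenvalues of $I-\varepsilon M$, up to $o(\varepsilon)$. Comparing with Lemma 3.2,
$$
\vartheta/\varepsilon\to C_0(\kappa_\beta-\chi)\neq0,\qquad \operatorname{spec}M\to\{2hw_j/(1-\beta)\}. \tag{A.4}
$$

### A.3 A Monotone Quantity

Define
$$
\Psi=\int_0^yA\,dy,\qquad \mathcal K=u-X_*\log\frac X{X_*},\qquad \mathcal H=\Psi+\mathcal K .
$$
Both $\Psi$ and $\mathcal K$ are nonnegative. For a linear form $l(p)=l_yy+\langle l_z,z\rangle$, put
$$
\Phi_l=ul+\int_0^ylA\,dy .
$$

By (A.4), $M$ lies in a compact set of matrices without imaginary eigenvalues. So there is a bounded symmetric $S$ with $SM+M^\top S\succeq I$. If $p_*$ is minimizing, $S$ can be taken uniformly positive definite.

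**Lemma A.3.** Let $\varsigma$ be the sign of $\kappa_\beta-\chi$. There are a bounded $l$ and constants $r_1,c_2>0$ such that, for small $\varepsilon$,
$$
\mathcal V:=\varsigma(\mathcal H+\Phi_l)-z^\top Sz\quad\text{satisfies}\quad\Delta\mathcal V\ge c_2Q
$$
whenever $\|p\|\le r_1$ and $0<\xi\le r_1$.

*Proof.* Assume $\sqrt\varepsilon\le r_1$, and write $\approx$ for equality up to $O(r_1Q)$. Note that $\varepsilon|u|\|p\|\le\sqrt\varepsilon\,Q\approx0$. By Taylor's formula and (A.3),
$$
\Delta\Psi\approx-uA+\varepsilon ay(\gamma y+\langle b,z\rangle)+\tfrac a2u^2 .
$$
With $t=\Delta u/X$, equation (A.2) gives
$$
\Delta\mathcal K=ut+X_*\big(t-\log(1+t)\big)\approx uA+\alpha u^2+\tfrac a2\omega^2y^2 .
$$
The terms $uA$ cancel exactly, so
$$
\Delta\mathcal H\approx\big(\alpha+\tfrac a2\big)u^2+a\big(\varepsilon\gamma+\tfrac12\omega^2\big)y^2+\varepsilon ay\langle b,z\rangle . \tag{A.5}
$$

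Next, $l\,\Delta u\approx ulA+\omega^2yl$, while $u\,\Delta l\approx-l_yu^2$ and $\Delta u\,\Delta l\approx0$. The integral in $\Phi_l$ vanishes to third order at $p=0$, so its increment is $\approx-ulA$. Therefore
$$
\Delta\Phi_l\approx\omega^2yl-l_yu^2 .
$$
Finally,
$$
\Delta(z^\top Sz)\approx-\varepsilon z^\top(SM+M^\top S)z+2\varepsilon y\langle S\tilde b,z\rangle . \tag{A.6}
$$

Choose
$$
l_y=\alpha+\frac a2-\frac{\vartheta}{2X_*},\qquad l_z=\frac{\varepsilon}{\omega^2}\big(2\varsigma S\tilde b-ab\big).
$$
Both are bounded. The mixed terms cancel, leaving
$$
\Delta\mathcal V\approx\frac{|\vartheta|}{2X_*}u^2+\frac{a|\vartheta|}2y^2+\varepsilon z^\top(SM+M^\top S)z .
$$
By (A.4) the right side is at least a fixed multiple of $Q$. For small $r_1$ it absorbs the error. ∎

### A.4 Parts (i) and (ii)

Take $r$ much smaller than $r_1$, and a trajectory that stays within $r$ of $p_*$. By Lemma A.2 it is an orbit of $\hat T$. Its shadow on $\mathcal C$ eventually stays in the domain of Lemma A.3 at every second step, with $\xi$ bounded away from zero. Thus $\mathcal V$ is bounded along the shadow, and $\sum Q<\infty$. Hence $u\to0$ and $p\to0$, which proves (i).

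Part (ii) follows from Lemma 3.2 and the fact on null sets.

### A.5 Part (iii)

Now $\varsigma=1$ and $S$ is positive definite. Put $\mathcal N=\mathcal H+z^\top Sz$. Fix a small $\rho>0$, and then take $\varepsilon$ small. The constants $C,c$ below do not depend on $\rho$.

We have $\mathcal K\ge u^2/(2\max(X,X_*))$. So on the set $\{\mathcal N\le\rho\}$,
$$
\|p\|\le C\sqrt\rho,\qquad X\le C\rho,\qquad \Big|\log\frac X{X_*}\Big|\le\frac{C\rho}\varepsilon,\qquad |\Phi_l|\le C\sqrt\rho\,\mathcal N. \tag{A.7}
$$
Also $|\Delta\mathcal N|\le CQ$, by (A.5) and (A.6).

**Passing to the shadow.** Consider the $\hat T$-orbit of the given state. Its shadow starts with $\mathcal N=O(\varepsilon^2)$, and their distance after $n$ steps is at most $C\varepsilon\gamma_0^n$.

While $\mathcal N\le\rho$, the shadow has $|\xi_n|\ge c\sqrt\varepsilon(1-C\sqrt\rho)^n$, which is much larger than that distance. By (A.7), $|\xi_n|$ is also much larger than $\varrho$ if $\rho$ is small. So during this time the $\hat T$-orbit has $\|Z\|\ge\varrho$ and is the true trajectory.

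If $\mathcal N\le\rho$ forever, the trajectory converges to the cycle as in A.4. Otherwise, counting double steps, let $j_2$ be the first time with $\mathcal N>\rho$. Let $j_1$ be the last earlier time with $\mathcal N\le\rho/2$, and put $J=j_2-j_1$.

**The energy is large between $j_1$ and $j_2$.** We have $\mathcal V\ge-C\varepsilon^2$ by monotonicity, and $\mathcal V+\mathcal N=2\mathcal H+\Phi_l$. So $\mathcal H\ge\rho/5$ strictly between $j_1$ and $j_2$.

**This interval is long.** Sum the first equation of (A.3) over the interval and use $|u|\le u+2X_*$. This gives $\sum|u|\le C(\sqrt\rho+\varepsilon J)$. Since $Q\le C\rho(|u|+\varepsilon)$,
$$
\rho/2\le C\sum Q\le C\rho(\sqrt\rho+\varepsilon J).
$$
For small $\rho$ we get $J\ge c/\varepsilon$.

**The interval contains a spike.** Choose $c_3>0$ such that $\Psi\le\rho/10$ on the strip $|y|\le c_3\sqrt\rho$. In the strip $\mathcal K\ge\rho/10$, so the state is of one of two kinds:

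- *loud*, with $X\ge\rho/10$;
- *quiet*, with $X\le X_*e^{-\rho/(10X_*)}$.

Since $X$ changes by at most a factor $2$ per double step, the kind cannot change during a passage through the strip.

By (A.3), $\Delta y\ge X_*/4$ whenever $X\le X_*/2$, and $\Delta y\le-X/4$ whenever $X\ge2X_*$. Also $|\Delta y|\le C\rho$, so the strip cannot be jumped. An orbit entering from below is therefore quiet and exits above. An orbit entering from above is loud and exits below. Each passage takes at most $C\sqrt\rho/\varepsilon$ double steps.

Outside the strip, (A.2) shows that $\log X$ moves monotonically by at least $c\sqrt\rho$ per double step. By (A.7), each stay outside also lasts at most $C\sqrt\rho/\varepsilon$.

Since $J\ge c/\varepsilon$, for small $\rho$ the interval contains a quiet passage, then a loud one, then another quiet one. Let $n_1$ be the end of the first, $n_2$ any time in the second, and $n_3$ the start of the third.

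At $n_2$ we have $\xi\ge\sqrt{\rho/10}$. The $\xi$-direction in $\mathcal C$ is close to $(e,-e)$, so $\operatorname{dist}(\theta_{n_2},\Gamma)\ge c\sqrt\rho$ and $L_0(\theta_{n_2})\ge c\rho$.

At $n_1$ and $n_3$ the iterate is within $O(\varepsilon)$ of $\Gamma$, and $A\ge c\sqrt\rho$ and $A\le-c\sqrt\rho$ respectively. Since $1+A=\phi_0^4+O(\varepsilon)$, equation (A.1) gives the two bounds on the sharpness. ∎

## Appendix B. Proof of Theorem 4.1

**Lemma B.1.** For each $r>0$ there are $c,\varepsilon_0>0$ with the following property. If $0<\varepsilon<\varepsilon_0$, every trajectory that stays within $c$ of $K$ eventually stays within $r$ of a single resting point in $K$.

*Proof.* We pass to a limiting differential inclusion, in the manner of Benaïm et al. (2005). The limit is a relaxed form of the central flow. All terms $o(\cdot)$ are uniform as $c,\varepsilon\to0$.

**Slow and fast variables.** Put $\eta=h/(1-\beta)$ and $\bar\theta_n=(\theta_n-\beta\theta_{n-1})/(1-\beta)$, so that $\bar\theta_{n+1}=\bar\theta_n-\eta\nabla L(\theta_n)$. After discarding finitely many steps, $\|\theta_n-\theta_{n-1}\|=O(c+\varepsilon)$. Let $p_n$ be the point of $\Gamma$ nearest to $\bar\theta_n$, and set
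$$
x_n=\theta_n-p_n,\qquad Y_n=(x_n,\ \theta_{n-1}-p_n),\qquad \tau_n=\varepsilon+\|Y_n\|^2 .
$$

Adding a small vector normal to $\Gamma$ at $p_n$ does not change the nearest point. Since $PH=0$, it follows that
$$
p_{n+1}-p_n=-\eta\big(\varepsilon\nabla_\Gamma L_1+\tfrac12P\nabla^3L_0[x_n,x_n]\big)(p_n)+o(\tau_n). \tag{B.1}
$$
Moreover,
$$
Y_{n+1}=B(p_n)Y_n+O(\tau_n),\qquad B=\begin{pmatrix}(1+\beta)I-hH&-\beta I\\I&0\end{pmatrix}, \tag{B.2}
$$
and $(P,-\beta P)Y_n=0$ at $p_n$.

**Limit curves.** Give step $n$ the duration $\tau_n$ and interpolate $p_n$ linearly. The resulting paths are uniformly Lipschitz, and their total duration is infinite.

Take any sequence of pieces of such paths, of bounded duration, with $c,\varepsilon\to0$. Along a subsequence they converge uniformly to a curve $p(t)$ in $K$. The step functions $\varepsilon/\tau_n$ and $Y_nY_n^\top/\tau_n$ converge weakly to $a_0(t)\ge0$ and $\Xi(t)\succeq0$, with $a_0+\operatorname{tr}\Xi=1$.

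By (B.2), $Y_{n+1}Y_{n+1}^\top=BY_nY_n^\top B^\top+o(\tau_n)$. Summing over any subinterval gives $\Xi=B\Xi B^\top$ almost everywhere. So $B$ preserves the range of $\Xi$ and is similar to an orthogonal map on it.

The only possible eigenvalues of $B$ on the unit circle are $\pm1$. The eigenvectors for $1$ are excluded by $(P,-\beta P)\Xi=0$. Those for $-1$ are $(x,-x)$ with $Hx=\Lambda x$. The upper left block $\Sigma$ of $\Xi$ therefore satisfies $H\Sigma=\Lambda\Sigma$ and $a_0+2\operatorname{tr}\Sigma=1$. By (B.1),
$$
\dot p=-\eta\big(a_0\nabla_\Gamma L_1+\tfrac12P\nabla^3L_0[\Sigma]\big). \tag{B.3}
$$

**Descent.** The ordered eigenvalues of $H(p(t))$ are Lipschitz in $t$. Each has derivative zero almost everywhere on the set where it equals $\Lambda$. Their one-sided derivatives there are the eigenvalues of $\nabla^3L_0[\dot p]$ compressed to $\ker(H-\Lambda I)$. So this compression vanishes almost everywhere, and $\langle\dot p,\nabla^3L_0[\Sigma]\rangle=0$.

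Taking the scalar product of (B.3) with $\dot p$ gives $\|\dot p\|^2=-\eta a_0\frac d{dt}L_1(p)$. Since $a_0\le1$,
$$
\tfrac d{dt}L_1(p)\le-\|\dot p\|^2/\eta .
$$
By compactness and (4.1), $\|\dot p\|$ has a positive lower bound outside any neighborhood of the resting points.

**Trapping.** We may assume that the $r$-balls around the resting points are disjoint. A limit curve that moves from distance $r/4$ to distance $r/2$ from a resting point lowers $L_1$ by at least some $\delta_0>0$. Choose $r'<r/4$ so that $L_1$ varies by less than $\delta_0/4$ on each $r'$-ball.

Limit curves can avoid the $r'$-balls only for a bounded time. For small $c$ and $\varepsilon$, the same then holds for the discrete paths. Likewise, an excursion between visits to these balls that reaches distance $r/2$ lowers $L_1$ by at least $3\delta_0/4$. It therefore ends near a resting point with a strictly smaller value of $L_1$. All other excursions return to the ball they left. So only finitely many excursions reach distance $r/2$, which proves the lemma. ∎

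*Proof of Theorem 4.1.* If (c) fails, Lemma B.1 confines the trajectory to a small ball around one resting point $p_*$. There are three cases.

If $\lambda(p_*)>\Lambda$, then $DT_0$ has an eigenvalue of modulus greater than one there. The corresponding initial states form a null set.

If $p_*$ is a regular edge point, parts (i) and (ii) of Theorem 3.3 give (b) outside a null set.

If $\lambda(p_*)<\Lambda$, take a center manifold with $\varepsilon$ as an extra variable. It is a graph over $\Gamma$, and the map on it is $p'=p+\varepsilon F(p,\varepsilon)$. By (B.1), $F(\cdot,0)=-\eta\nabla_\Gamma L_1$. Let $W_1$ be the Hessian of $L_1|_\Gamma$ at $p_*$, which is invertible, and let $p_\varepsilon$ be the nearby zero of $F(\cdot,\varepsilon)$.

In normal coordinates, $\langle p-p_\varepsilon,W_1(p-p_\varepsilon)\rangle$ decreases at each step by at least a constant times $\varepsilon\|p-p_\varepsilon\|^2$, on a ball of fixed size. So confined trajectories converge to the corresponding critical point of $L$. If $W_1$ is positive definite, this point is linearly stable, so its Hessian has spectrum in $(0,\Lambda)$ and (a) holds. Otherwise it has an expanding direction, and the initial states form a null set. ∎
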